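# Validating linear sub-models in finite samples and without leverage conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear sub-model is validated by bounding its distance $d_n$ from the full model. For sub-models containing an intercept, we construct a test and an upper confidence bound for $d_n$ that keep their level in finite samples. They do so for all exchangeable errors and every full rank design with $n\ge10$ rows and $k\le n/2$ columns.

Suppose further that $k=o(n)$ and that the errors are i.i.d. with four moments, or with two if no leverage exceeds $1/4$. Then the test is asymptotically exact in two situations. In the first, the partial leverages of the $q$ omitted covariates vanish, and the test attains the maximin power for normal errors with known variance. In the second, the error distribution is continuous and $q+nd_n\to\infty$, with no further condition on the leverages.

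The test requires a non-convex maximization, whereas the confidence bound is explicit. Under the same moment conditions, the bound exceeds $d_n$ by an amount of optimal order once $n/k$ is larger than a constant. It is asymptotically exact in both situations if $d_n$ stays away from zero.

*Key words:* Exchangeable errors, leverage, linear regression, model validation, permutation test, quadratic functional

## 1. Introduction

Deciding that a group of covariates may be dropped calls for evidence that its contribution is small. Consider the linear model
$$
Y=X\beta+\epsilon=X_1\beta_1+X_2\beta_2+\epsilon, \tag{1}
$$
where $X=[X_1,X_2]$ is a non-random $n\times k$ matrix and $X_2$ has $q\ge1$ columns. Let $P_X$ and $P_{X_1}$ be the projections onto the column spaces of $X$ and $X_1$, and put $Q=P_X-P_{X_1}$. The distance between (1) and the sub-model $Y=X_1\beta_1+\epsilon$ is
$$
d_n=\lambda/n,\qquad \lambda=|\mu|^2,\qquad \mu=QX\beta ,
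$$
where $|\cdot|$ is the Euclidean norm. The sub-model is validated at precision $\Delta>0$ by rejecting
$$
H_{\Delta,n}:\ d_n\ge\Delta\qquad\text{in favor of}\qquad K_{\Delta,n}:\ d_n<\Delta. \tag{2}
$$

Min, Holzmann and Czado (2010), henceforth MHC, base such a test on $R_n=Y'QY/n$. Their Theorem 1 states that $R_n$ is asymptotically unbiased for $d=\lim d_n$ and that $\sqrt n(R_n-d)$ tends in law to $N(0,4\sigma^2d)$. The limit law is obtained for fixed $k$, bounded $X_2$, $X'X/n$ converging at rate $o(n^{-1/2})$, i.i.d. errors with more than four moments, and $d>0$. They note that the unknown variance prevents an exact $F$-test of (2), even for normal errors.

Later work covers growing dimension. Kline et al. (2020) treat general quadratic forms in $\beta$ under heteroscedasticity, with $k$ up to a constant fraction of $n$. They assume fourth moments and leverages bounded away from one, and their limit theorems need Lindeberg-type conditions. Kolesár et al. (2026) allow for clustered errors, while Anatolyev and Sølvsten (2023) and Lim et al. (2026) test many linear restrictions. These guarantees are asymptotic. Finite-sample procedures for squared norms, such as those of Baraud (2004) and Janson et al. (2017), rely on normality. For a general design the Gaussian approximations can fail: if $X_2$ is the indicator of one observation and $\lambda$ is large, the limit law is determined by a single error.

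Finite-sample tests under exchangeable errors were given by Lei and Bickel (2021), Guan (2024) and Wen et al. (2025). They concern linear hypotheses, whereas (2) is quadratic. One could maximize $|\mu|^2$ over a confidence ball around $QY$. Such a ball has radius of order $\sigma\sqrt q$, so the result overshoots $\lambda$ by a quantity of order $\sigma\sqrt{q\lambda}+\sigma^2q$. This is $\sqrt q$ times the optimal order.

In this paper we replace the limit theorem of MHC by an approximation that covers growing dimension, small distances and leverages up to one. We then turn it into procedures whose level holds in finite samples and which lose nothing asymptotically, under the conditions stated in Section 2. To our knowledge, neither the approximation without leverage conditions nor a distribution-free finite-sample test of (2) with this property was available.

Several tools are borrowed. Permuting residuals follows ter Braak (1992), and the comparison of error laws in the Wasserstein metric follows Bickel and Freedman (1983). The diagonal correction in Section 2.1 is that of Hartley et al. (1969). Beran (1995) corrected the length of the resampled mean in a Gaussian problem. Section 3.2 combines prepivoting (Beran, 1987; Chung and Romano, 2016) with maximized $p$-values (Berger and Boos, 1994; Dufour, 2006). The main new step is Lemma 2. It shows that, beyond its length, the unknown vector $\mu$ matters only through a norm weak enough for $\mu$ to be estimated in it.

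Section 2 contains the approximation theorem. Section 3 gives the finite-sample procedures and their use in model selection, and Section 4 concludes. All proofs are collected in the appendix.

## 2. The distribution of the estimated distance

The following is assumed throughout.

**Assumption 1.** $X$ has rank $k\le n/2$, $n\ge10$, and the vector $\mathbf 1$ of ones lies in the column space of $X_1$. The error vector $\epsilon$ is exchangeable.

MHC also keep the intercept in all sub-models they compare. It cannot simply be dropped here, since for $X=X_2=\mathbf 1$ one faces the impossibility result of Bahadur and Savage (1956).

### 2.1. An unbiased estimator

Let $M=I_n-P_X$, $\hat\epsilon=MY$ and $\hat\mu=QY$. Write $h=\max_i(P_X)_{ii}$ for the largest leverage and $h_Q=\max_iQ_{ii}$ for the largest partial leverage. We define a matrix $B$ and an exponent $r$ as follows.

- If $h\le1/4$, let $B=MDM$, where $D$ is the diagonal matrix for which $B_{ii}=Q_{ii}$ for all $i$, and put $r=2$. The appendix shows that $D$ exists and is unique.
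- If $h>1/4$, let $B=qM/(n-k)$ and put $r=4$.

Set
$$
A=Q-B,\qquad T=Y'AY,\qquad \hat d_n=T/n .
$$
Then $A\mathbf 1=0$, $\operatorname{tr}A=0$ and $AX=QX$. The diagonal $\omega=(A_{11},\dots,A_{nn})'$ vanishes if $r=2$. With $\mathcal R$ denoting the range of $Q$,
$$
T-\lambda=N(\mu,\epsilon),\qquad\text{where}\quad N(\nu,x)=2\nu'x+x'Ax,\quad \nu\in\mathcal R,\ x\in\mathbb R^n. \tag{3}
$$

Let $\Pi$ be a uniformly distributed permutation matrix, independent of the data, and let $P_\Pi$ denote probability with respect to $\Pi$ alone. We write $G_{\nu,a}$ for the distribution function of $N(\nu,\Pi a)$, where $a\in\mathbb R^n$ is fixed. Similarly, $G_{\nu,F}$ is that of $N(\nu,\xi)$, where $\xi$ has i.i.d. entries with law $F$.

### 2.2. Approximation for arbitrary designs

The law of (3) depends on $\mu$. Substituting $\hat\mu$ fails when $\lambda$ is of order $q$, because $\hat\mu$ is too long. Rescaling $\hat\mu$ would also shrink its large coordinates, which determine the non-normal part of the law. We therefore impose the correct length while staying close to $\hat\mu$ in the norm
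$$
\|\nu\|_*=\max_i|\nu_i|+|\omega'\nu|/\sqrt q .
$$

For $\Lambda\ge0$ define $\tilde\mu_\Lambda$ as follows.

- If $|\hat\mu|^2\ge\Lambda$, it minimizes $\|\nu-\hat\mu\|_*$ over $\{\nu\in\mathcal R:|\nu|^2\le\Lambda\}$. Among several minimizers, take the one nearest to $\hat\mu$ in Euclidean distance. This is a convex program, and its solutions lie on the sphere.
- If $|\hat\mu|^2<\Lambda$, put $\tilde\mu_\Lambda=\sqrt\Lambda\,\hat\mu/|\hat\mu|$. When $\hat\mu=0$, use a fixed direction in $\mathcal R$.

Thus $|\tilde\mu_\Lambda|^2=\Lambda$ in both cases. Let
$$
\hat G_\Lambda=G_{\tilde\mu_\Lambda,\hat\epsilon},\qquad S_\Lambda(Y)=\hat G_\Lambda(T-\Lambda).
$$
No tuning parameter is involved.

In asymptotic statements $X$, $k$, $q$ and $\beta$ may depend on $n$ in any way compatible with the next two assumptions.

**Assumption 2.** We have $k/n\to0$. The errors are i.i.d. from a fixed law $F$ with mean zero and variance $\sigma^2\in(0,\infty)$. Either $F$ has a finite fourth moment, or $h\le1/4$ for all $n$.

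**Assumption 3.** One of the following holds:

- **(a)** $h_Q\to0$;
- **(b)** $F$ has no atoms and $q+\lambda\to\infty$.

Let $\Psi_q(\cdot\,;t)$ be the $\chi^2$ distribution function with $q$ degrees of freedom and non-centrality parameter $t$.

**Theorem 1.**

*(i) Under Assumption 1, $E\hat d_n=d_n$ whenever $E\epsilon_1^2<\infty$.*

*(ii) Under Assumptions 1–3,*
$$
\sup_x\big|P(T-\lambda\le x)-\hat G_\lambda(x)\big|\to0\quad\text{in probability},
$$
*and $S_\lambda(Y)$ tends in law to the uniform distribution on $[0,1]$.*

*(iii) Under Assumptions 1, 2 and 3(a),*
$$
\sup_x\big|P(q+T/\sigma^2\le x)-\Psi_q(x;\lambda/\sigma^2)\big|\to0 .
$$

By (ii), rejecting $H_{\Delta,n}$ when $\sup_{\Lambda\ge n\Delta}S_\Lambda(Y)\le\alpha$ gives a test of asymptotic level $\alpha$.

**Remark 1.**

(i) Suppose that $k$ is fixed, the rows of $X$ come from one sequence, and $X'X/n$ has a positive definite limit. Then $h\to0$ and $T=nR_n+O_P(1)$. If $d>0$, part (iii) yields $\sqrt n(R_n-d_n)\to N(0,4\sigma^2d)$ in law. For sub-models with an intercept, this recovers the theorem of MHC with two moments. Their rate condition on $X'X/n$ allows $d_n$ to be replaced by $d$.

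(ii) The proofs only use that $Q$ is a projection of rank $q$ onto a subspace of the column space of $X$, with $Q\mathbf 1=0$. All results therefore also apply to the nested problem in Theorem 2 of MHC, with $X$ taken to be the design of the super-model.

## 3. Model validation and model selection

Write $\|x\|_r=(n^{-1}\sum_i|x_i|^r)^{1/r}$. For $\gamma\in(0,1)$ put
$$
\delta=\Big(\frac{c_rk}{\gamma n}\Big)^{1/r},\qquad c_2=1,\quad c_4=11 .
$$
Let $e=\epsilon-\bar\epsilon\mathbf 1$ be the centered error vector. Both procedures rest on the inequality
$$
P\big(\|e-\hat\epsilon\|_r>\delta\|e\|_r\big)\le\gamma. \tag{4}
$$
It is proved in the appendix from exchangeability alone.

### 3.1. An explicit confidence bound

Let $0<3\gamma<\alpha<1$. If $\delta\ge1$, set $\bar\lambda=\infty$. Otherwise put $\hat\tau=\|\hat\epsilon\|_r/(1-\delta)$ and define
$$
\hat K(x)=P_\Pi(2\hat\mu'\Pi\hat\epsilon\le x),\qquad \hat z=\min\{x:\hat K(x)>\alpha-3\gamma\},
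$$
$$
\rho(x)=3\delta\hat\tau\sqrt x+3\hat\tau^2\big(\sqrt{q/\gamma}+\|A\|_F\big),
$$
where $\|\cdot\|_F$ is the Frobenius norm. The bound is $\bar d_n=\bar\lambda/n$, where
$$
\bar\lambda=\sup\big\{x\ge0:\ x\le T-\hat z+\rho(x)/\sqrt\gamma\big\},\qquad \sup\emptyset=0. \tag{5}
$$
Its computation requires one quantile of a linear permutation statistic and one root of a quadratic equation. Below, $u_\alpha$ is the standard normal $\alpha$-quantile.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) For every $\beta$ we have $P(d_n\le\bar d_n)\ge1-\alpha$.*

*(ii) If $\delta\le1/2$ and $\tau=(E|\epsilon_1|^r)^{1/r}<\infty$, then*
$$
E(\bar d_n-d_n)_+\le C_{\alpha,\gamma}\Big(\tau\sqrt{d_n/n}+\tau^2\sqrt q/n\Big),
$$
*where the constant depends only on $\alpha$ and $\gamma$.*

*(iii) Let Assumptions 2 and 3 hold, and suppose that $\gamma\to0$, $k/(\gamma^3n)\to0$ and $q/(\gamma^2\lambda)\to0$. Then $P(d_n\le\bar d_n)\to1-\alpha$. Under Assumption 3(a), moreover,*
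$$
\bar d_n=\hat d_n+2\sigma u_{1-\alpha}\sqrt{d_n/n}+o_P\big(\sqrt{d_n/n}\big).
$$

If $k=o(n)$ and $\liminf d_n>0$, the rate conditions in (iii) hold for $\gamma=\min\{\alpha/4,(k/n)^{1/4}\}$. In the setting of Remark 1(i), $\bar d_n$ therefore agrees up to $o_P(n^{-1/2})$ with the critical threshold of MHC. In addition, it is valid in finite samples.

### 3.2. A test without asymptotic loss

The condition $q/(\gamma^2\lambda)\to0$ excludes small distances. It can be removed by calibrating $S_\Lambda$. For $b\in\mathbb R^k$, let $e_b$ be the centered version of $Y-Xb$, and put $\lambda_b=|QXb|^2$. Define
$$
\mathcal B=\{b:\|e_b-\hat\epsilon\|_r\le\delta\|e_b\|_r\},\qquad
p_b=P_\Pi\big\{S_{\lambda_b}(Xb+\Pi e_b)\le S_{\lambda_b}(Y)\big\},
$$
$$
p^*(\Lambda)=\gamma+\sup\{p_b:\ b\in\mathcal B,\ \lambda_b\ge\Lambda\},\qquad\sup\emptyset=0 .
$$
As a supremum of a Borel function over a Borel set, $p^*$ is universally measurable. We reject $H_{\Delta,n}$ if $p^*(n\Delta)\le\alpha$, where $0<\alpha<1$.

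The benchmark is a $p$-value that uses unknown quantities:
$$
p^o(\Lambda)=\begin{cases}\Psi_q(q+T/\sigma^2;\Lambda/\sigma^2)&\text{under Assumption 3(a)},\\ G_{\mu,F}(T-\Lambda)&\text{under Assumption 3(b)}.\end{cases}
$$
If both conditions hold, either definition may be used. For $\lambda<\Lambda$ put
$$
\mathcal P_\alpha(\Lambda,\lambda)=\Psi_q\big(\Psi_q^{-1}(\alpha;\Lambda/\sigma^2);\lambda/\sigma^2\big).
$$

**Theorem 3.** *Let Assumption 1 hold.*

*(i) If $\lambda\ge\Lambda$, then $P(p^*(\Lambda)\le\alpha)\le\alpha$.*

*(ii) Let Assumptions 2 and 3 hold, and suppose that $\gamma\to0$ and $k/(\gamma n)\to0$. Then*
$$
p^*(\Lambda)\le p^o(\Lambda)+o_P(1)\quad\text{uniformly in }\Lambda\ge\lambda,
$$
*and $P(p^*(\lambda)\le\alpha)\to\alpha$.*

*(iii) If the conditions of (ii) hold with Assumption 3(a), then for every sequence $\Lambda>\lambda$,*
$$
P(p^*(\Lambda)\le\alpha)\ge\mathcal P_\alpha(\Lambda,\lambda)-o(1).
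$$

*(iv) Let the errors be i.i.d. $N(0,\sigma^2)$ with $\sigma$ known, and let $0\le\lambda_1<\Lambda$. Every level $\alpha$ test of $\lambda\ge\Lambda$ has minimum power at most $\mathcal P_\alpha(\Lambda,\lambda_1)$ over $\{\beta:\lambda=\lambda_1\}$.*

Part (iv) is classical and shows that (iii) cannot be improved at normal errors. The choice $\gamma=\sqrt{k/n}$ satisfies the rate conditions in (ii).

**Remark 2.** The order in Theorem 2(ii) is optimal in the worst case over directions of $\mu$. To see this, take normal errors with $\sigma=1$ and suppose that $\Lambda-\lambda=o(\sqrt{q+\lambda})$. Let $g$ be standard normal in $\mathbb R^q$ and $w$ a unit vector. Then $|\sqrt\Lambda w+g|^2$ and $|\sqrt\lambda w+g|^2$ differ by $o(\sqrt{q+\lambda})$ in $L^2$. By (A.7) below, $\mathcal P_\alpha(\Lambda,\lambda)\to\alpha$. A valid bound for $\lambda$ with expected excess $o(\sqrt{q+\lambda})$ would give a test with power tending to one for some such $\Lambda$, contradicting Theorem 3(iv).

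### 3.3. Model selection

Let $M_1\supset M_2\supset\cdots$ be proper sub-models containing the intercept, ordered without reference to $Y$. Test (2) for each in turn at level $\alpha$, using either procedure, and stop at the first non-rejection. Select the last validated model, or the full model if there is none.

The selected model has distance at least $\Delta$ with probability at most $\alpha$, in finite samples. This is the usual fixed-sequence argument: an error requires the validation of the first model in the chain whose distance is at least $\Delta$.

## 4. Conclusions and discussion

For sub-models with an intercept, the level of a validation test can be guaranteed under exchangeability alone. Under Assumptions 2 and 3 this guarantee costs nothing asymptotically.

Some limitations remain.

- Unlike Kline et al. (2020), we do not allow heteroscedasticity, and asymptotic exactness is proved only for $k=o(n)$.
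- When Assumption 3 fails, the procedures remain valid but may be conservative.
- The bound (5) is infinite unless $n>c_rk/\gamma$. Its constants have not been optimized, and no numerical study is reported.
- We know of no efficient algorithm for the supremum in $p^*$.
- Optimality refers to normal errors, and orderings of the covariates computed from $Y$ are not covered.

## Appendix A. Lemmas and proofs

The letter $C$ denotes constants, with subscripts indicating what they depend on. Put $v(\nu)=(q+|\nu|^2)^{1/2}$ and $v_n=v(\mu)$. Let $F_a$ be the empirical law of the entries of $a$, and $W_r$ the Wasserstein distance of order $r$. Recall that $W_r(F_a,F_{a'})\le\|a-a'\|_r$, with equality when the two vectors are ordered alike.

Given its order statistics, an exchangeable vector is a uniform permutation of them. In asymptotic arguments we pass to subsequences, so $r$ may be taken constant.

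If $h\le1/4$, the diagonal of $D$ solves a linear system with matrix $(M_{ij}^2)$ and right-hand side $(Q_{ii})$. In row $i$, the diagonal entry exceeds the sum of the others by $M_{ii}(2M_{ii}-1)\ge3/8$. The inverse therefore exists, and its spectral and maximum row sum norms are at most $8/3$. If $h>1/4$, we have $q/(n-k)\le2h_Q$.

Since $\sum_iQ_{ii}^2\le h_Qq$ and $A^2=Q+B^2$, in both cases the spectral norm of $B$ is at most $3h_Q$, and
$$
\|B\|_F^2\le8h_Qq,\qquad q\le\|A\|_F^2\le9q,\qquad (A^2)_{jj}\le10h_Q,\qquad|\omega|^2\le16h_Qq. \tag{A.1}
$$
In particular, $\|\nu\|_*\le5|\nu|$.

**Lemma 1.** *Let $a'\mathbf 1=0$ and $x=\Pi a$. Then $Ex=0$ and*
$$
Exx'=\tfrac n{n-1}\|a\|_2^2\,(I_n-\mathbf 1\mathbf 1'/n),\qquad E(x'Ax)^2\le9\|A\|_F^2\|a\|_r^4. \tag{A.2}
$$
*For every orthogonal projection $R$ of rank $m$ with $R\mathbf 1=0$,*
$$
E\sum_j(Rx)_j^4\le11m\|a\|_4^4. \tag{A.3}
$$

*Proof.* The first two moments are elementary. For the fourth we argue as in the calculus of Tukey (1956).

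The moment $Ex_ix_jx_lx_m$ depends only on which indices coincide. By Möbius inversion it is a linear combination, over the partitions of the four positions, of the indicators that the indices are constant on each block. The coefficients depend only on the block sizes.

Let $H$ be symmetric with $H\mathbf 1=0$. Partitions with a singleton block contribute nothing to $E(x'Hx)^2$. Hence, for two numbers $\kappa_4,\kappa_{22}$ not depending on $H$,
$$
E(x'Hx)^2=\kappa_4\sum_jH_{jj}^2+\kappa_{22}\{(\operatorname{tr}H)^2+2\|H\|_F^2\}.
$$
Apply this to the quadratic forms $2(x_1-x_2)(x_3-x_4)$ and $(x_1-x_2)^2$. This gives
$$
\kappa_{22}=\tfrac14E(x_1-x_2)^2(x_3-x_4)^2,\qquad \kappa_4+6\kappa_{22}=\tfrac12E(x_1-x_2)^4 .
$$
We have $\sum_{i,j}(a_i-a_j)^2=2n^2\|a\|_2^2$ and $Ex_1^3x_2=-\|a\|_4^4/(n-1)$. For $n\ge10$ it follows that
$$
0\le\kappa_{22}\le\frac{n^3\|a\|_2^4}{(n-1)(n-2)(n-3)}\le2\|a\|_2^4,\qquad\kappa_4\le5\|a\|_4^4 .
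$$
Taking $H=A$ proves (A.2), because $\operatorname{tr}A=0$ and $\omega=0$ if $r=2$. Taking $H=ww'$, with $w$ the $j$th column of $R$, gives $E(Rx)_j^4\le11R_{jj}^2\|a\|_4^4$. Summing over $j$ proves (A.3). □

The vector $e-\hat\epsilon$ is the image of $e$ under the projection $P_X-\mathbf 1\mathbf 1'/n$, which has rank $k-1$. Lemma 1 therefore gives
$$
E\big(\|e-\hat\epsilon\|_r^r\mid\text{order statistics of }\epsilon\big)\le c_r(k/n)\|e\|_r^r. \tag{A.4}
$$
Now (4) follows from Markov's inequality.

By polarization, (A.2) also bounds the $L^2$ norm of $(\Pi a)'A\,\Pi a'$ by $6\|A\|_F\|a\|_r\|a'\|_r$ for any two centered vectors $a,a'$. Further, $N(\nu,x)$ is unchanged by centering $x$, and centering at most doubles $\|x\|_r$. Writing $x'Ax-y'Ay=(x-y)'A(x+y)$, we obtain for every jointly exchangeable pair of random vectors $(\xi,\zeta)$ that
$$
E|N(\nu,\xi)-N(\nu,\zeta)|\le Cv(\nu)\,E\big\{\|\xi-\zeta\|_r(1+\|\xi\|_r+\|\zeta\|_r)\big\}. \tag{A.5}
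$$

Let $\chi_{\nu,F}$ and $\chi_{\nu,a}$ be the characteristic functions of $N(\nu,\xi)/v(\nu)$ and $N(\nu,\Pi a)/v(\nu)$. The next proof uses Stein's identity in characteristic function form, as in Tikhomirov (1980).

**Lemma 2.** *Let $F$ have mean zero and support in $[-L,L]$, where $L\ge1$. If $\nu_0,\nu_1\in\mathcal R$ have equal length, then*
$$
|\chi_{\nu_1,F}(u)-\chi_{\nu_0,F}(u)|\le CL^5(u^2+|u|^3)\,\|\nu_1-\nu_0\|_*/v(\nu_0).
$$

*Proof.* Put $w=\nu_1-\nu_0$ and, for $0\le t\le1$, let $\nu_t=\nu_0+tw$ and $\phi(t)=Ee^{\mathrm iuN(\nu_t,\xi)}$. Let $s^2$ and $m_3$ be the second and third moments of $F$.

Fix $t$ and abbreviate $N=N(\nu_t,\xi)$. Write $N=N_j+V_j$, where $N_j$ does not involve $\xi_j$ and
$$
V_j=U_j\xi_j+\omega_j\xi_j^2,\qquad U_j=2(\nu_t)_j+2\sum_{l\ne j}A_{jl}\xi_l .
$$
The partial derivative of $N$ in $\xi_j$ is $\partial_jN=U_j+2\omega_j\xi_j$. With $Z_j=|U_j|+L|\omega_j|$ we have $|V_j|\le LZ_j$ and $|\partial_jN|\le2Z_j$. By (A.1), $\sum_jEZ_j^2\le72L^2v(\nu_0)^2$.

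Let $E_j$ denote integration over $\xi_j$. Expanding $e^{\mathrm iuV_j}$ shows that each of the following holds up to an error of modulus at most $2u^2L^3Z_j^2$:
$$
\begin{aligned}
E_j[\xi_je^{\mathrm iuN}]&\approx\mathrm iu(s^2U_j+m_3\omega_j)e^{\mathrm iuN_j},\\
\mathrm ius^2E_j[\partial_jN\,e^{\mathrm iuN}]&\approx\mathrm ius^2U_je^{\mathrm iuN_j},\\
\mathrm ium_3\omega_je^{\mathrm iuN_j}&\approx\mathrm ium_3\omega_jE_je^{\mathrm iuN}.
\end{aligned}
$$
Multiply by $w_j$, take expectations and sum over $j$. Since $Aw=w$, we have $\sum_jw_j\partial_jN=2w'\nu_t+2w'\xi$. For $J=E[w'\xi\,e^{\mathrm iuN}]$ we thus get
$$
(1-2\mathrm ius^2)J=2\mathrm ius^2(w'\nu_t)\phi(t)+\theta(t),
$$
where
$$
|\theta(t)|\le|u|L^3|\omega'w|+Cu^2L^5v(\nu_0)^2\max_j|w_j| .
$$

Now $\phi'(t)=2\mathrm iuJ$. Put $z=2u^2s^2/(1-2\mathrm ius^2)$. Then
$$
\frac{d}{dt}\Big\{\phi(t)e^{z(|\nu_t|^2-|\nu_0|^2)}\Big\}=\frac{2\mathrm iu\,\theta(t)}{1-2\mathrm ius^2}\,e^{z(|\nu_t|^2-|\nu_0|^2)} .
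$$
Because $\operatorname{Re}z\ge0$ and $|\nu_t|\le|\nu_0|$, the right-hand side has modulus at most $2|u||\theta(t)|$. The exponential equals one at $t=0$ and $t=1$. Hence $|\phi(1)-\phi(0)|\le2|u|\sup_t|\theta(t)|$. Replacing $u$ by $u/v(\nu_0)$ and using $v(\nu_0)\ge\sqrt q$ completes the proof. □

**Lemma 3.** *Let Assumption 2 hold. Let $\nu=\nu_n\in\mathcal R$ and $a=a_n$ be non-random, with $W_r(F_a,F)\to0$.*

*(a) If $h_Q\to0$, both $G_{\nu,a}(x)$ and $G_{\nu,F}(x)$ equal*
$$
\Psi_q\big(q+(x+|\nu|^2)/\sigma^2;\,|\nu|^2/\sigma^2\big)+o(1)
$$
*uniformly in $x$.*

*(b) Suppose that $F$ has no atoms and $v(\nu)\to\infty$. If $\tilde\nu\in\mathcal R$ satisfies $|\tilde\nu|=|\nu|$ and $\|\tilde\nu-\nu\|_*=o(v(\nu))$, then $\sup_x|G_{\tilde\nu,a}(x)-G_{\nu,F}(x)|\to0$.*

*In both cases the laws of $N(\nu,\xi)/v(\nu)$ are tight, and none of their limit points has an atom.*

*Proof.* Write $v=v(\nu)$. The variable $N(\nu,\xi)$ has mean zero and variance
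$$
\sum_j\operatorname{Var}(2\nu_j\xi_1+\omega_j\xi_1^2)+2\sigma^4\sum_{j\ne l}A_{jl}^2\le C_Fv^2, \tag{A.6}
$$
which gives tightness. By the theorems of Lévy and Pólya, it suffices to compare characteristic functions pointwise and to exclude atoms in the limit.

*Step 1: characteristic functions.* Apply (A.5) with $\zeta$ consisting of the entries of $a$, arranged in the order of $\xi$ with ties broken at random. Then $\zeta$ has the law of $\Pi a$, and $\|\xi-\zeta\|_r=W_r(F_\xi,F_a)\to0$ in $L^2$. Hence $\chi_{\nu,a}(u)-\chi_{\nu,F}(u)\to0$, uniformly in $\nu$.

Next let $\zeta_j$ be $\xi_j$ clipped at $\pm L$ and then centered at its expectation, and call its law $F^L$. By (A.5),
$$
\sup_{n,\nu}|\chi_{\nu,F}(u)-\chi_{\nu,F^L}(u)|\to0\qquad\text{as }L\to\infty .
$$
Together with Lemma 2 for $F^L$, this shows that $\chi_{\tilde\nu,a}(u)-\chi_{\nu,F}(u)\to0$ in case (b).

*Step 2: Gaussian replacement.* Put $t_j=\nu_j^2+(A^2)_{jj}$, so that $\sum_jt_j\le9v^2$. Suppose that $\max_jt_j=o(v^2)$. Let $(g_j,\tilde g_j)$ be i.i.d. centered normal pairs with the covariance matrix of $(\xi_1,\xi_1^2)$, taking $\tilde g_j=0$ if $r=2$. Define
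$$
N^G=2\nu'g+\sum_{j\ne l}A_{jl}g_jg_l+\omega'\tilde g .
$$
Since $\operatorname{tr}A=0$, $N(\nu,\xi)$ is the same polynomial evaluated at the pairs $(\xi_j,\xi_j^2-\sigma^2)$. Replace these pairs one at a time, as in Rotar (1979).

At step $j$, the two terms exchanged have the same conditional first and second moments. For bounded $F$, their third absolute moments are at most $C_Ft_j^{3/2}$. So the characteristic functions of $N/v$ and $N^G/v$ differ by at most $C_F|u|^3\sum_jt_j^{3/2}/v^3\to0$.

General $F$ is handled by the clipping in Step 1. Indeed, $N^G/v$ can be realized as an $L^2$-continuous function of the covariance matrix, uniformly in $n$.

We also use the inequality of Carbery and Wright (2001). If $Z$ is a non-constant polynomial of degree at most two in independent normal variables, then
$$
\sup_xP\big(|Z-x|\le t\sqrt{\operatorname{Var}Z}\big)\le C\sqrt t,\qquad t>0. \tag{A.7}
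$$

*Step 3: case (a).* Here $\nu_j^2\le h_Q|\nu|^2$, so Step 2 applies by (A.1). Also by (A.1), $N^G$ differs from
$$
|\nu+Qg|^2-|\nu|^2-q\sigma^2
$$
by a centered variable with variance $O(h_Qq)$. The displayed variable has the stated $\chi^2$ law and variance $4\sigma^2|\nu|^2+2\sigma^4q$. Inequality (A.7) excludes atoms in the limit.

*Step 4: case (b).* Along a subsequence, one of two situations occurs.

If $\max_j|\nu_j|=o(v)$, Step 2 applies because $(A^2)_{jj}\le10$. The variance of $N^G$ equals (A.6). It is bounded below by a positive multiple of $v^2$, since $F$ has no atoms and hence, when $r=4$, $(\xi_1,\xi_1^2)$ has a non-singular covariance matrix. Again (A.7) excludes atoms.

Otherwise $\nu_j/v\to m\ne0$ for some indices $j=j_n$. Then, with $N_j$ as in the proof of Lemma 2,
$$
N/v=N_j/v+2m\xi_j+o_P(1),
$$
and $N_j$ is independent of $\xi_j$. Every limit law is thus a convolution with an atomless law. □

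Lemma 3 holds for all admissible sequences. It therefore holds uniformly over vectors satisfying its conditions at any given rate, and it may be applied to random vectors that satisfy them in probability.

**Lemma 4.** *Let the design, $F$ and $\beta$ satisfy Assumptions 1–3. Suppose, however, that $Y=X\beta+\Pi a$, where $a$ is centered and non-random with $W_r(F_a,F)\to0$. Then, in probability,*
$$
\sup_x|\hat G_\lambda(x)-G_{\mu,F}(x)|\to0,\qquad\sup_{\Lambda\ge\lambda}|S_\Lambda(Y)-p^o(\Lambda)|\to0 .
$$
*Moreover, $p^o(\lambda)$ tends in law to the uniform distribution.*

*Proof.* Write $\epsilon=\Pi a$. The variable $T-\lambda$ has distribution function $G_{\mu,a}$, so the last assertion follows from Lemma 3. By (A.4), $W_r(F_{\hat\epsilon},F)\to0$ in probability. Under Assumption 3(a), the first two assertions now follow from Lemma 3(a).

Consider Assumption 3(b), so that $v_n\to\infty$. We first show that
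$$
\|Q\epsilon\|_*=o_P(v_n). \tag{A.8}
$$
By (A.1) and (A.2), $\omega'Q\epsilon/\sqrt q=O_P(1)$. Let $a^L$ be $a$ clipped at $\pm L$ and then centered. Applying (A.3) to $a^L$ and (A.2) to $a-a^L$ gives
$$
E\max_j|(Q\epsilon)_j|\le CLq^{1/4}+C\sqrt q\,\|a-a^L\|_2 .
$$
Here $q^{1/4}/v_n\to0$, and $\limsup_n\|a-a^L\|_2\to0$ as $L\to\infty$. This proves (A.8).

Write $\mu=\sqrt\lambda\,w$ with a unit vector $w\in\mathcal R$, and put $\mu_\Lambda=\sqrt\Lambda\,w$ for $\Lambda\ge\lambda$. If $|\hat\mu|^2\ge\Lambda$, then $\mu$ is feasible in the program defining $\tilde\mu_\Lambda$, so $\|\tilde\mu_\Lambda-\hat\mu\|_*\le\|Q\epsilon\|_*$. Otherwise
$$
|\tilde\mu_\Lambda-\hat\mu|=\sqrt\Lambda-|\hat\mu|\le\sqrt\Lambda-\sqrt\lambda-w'\epsilon .
$$
In either case,
$$
\|\tilde\mu_\Lambda-\mu_\Lambda\|_*\le2\|Q\epsilon\|_*+10(\sqrt\Lambda-\sqrt\lambda)+5|w'\epsilon| .
$$

Fix $t\ge1$. For $\lambda\le\Lambda\le\lambda+tv_n$ we have $\sqrt\Lambda-\sqrt\lambda\le\sqrt{tv_n}=o(v_n)$. By (A.8), the last display is $o_P(v_n)$ uniformly on this range. Lemma 3(b) shows that $\hat G_\Lambda$ is uniformly close to $G_{\mu_\Lambda,F}$. The latter is uniformly close to $G_{\mu,F}$, because $2(\mu_\Lambda-\mu)'\xi=o_P(v_n)$ and the limit laws have no atoms. This proves the first assertion, and the second on this range.

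Finally let $\Lambda>\lambda+tv_n$. The event $|T-\lambda|\le tv_n/2$ has probability at least $1-C_F/t^2$ for large $n$. On it, $T-\Lambda\le-(\Lambda-\lambda)/2$. By Chebyshev's inequality, (A.2) and (A.6), both $S_\Lambda(Y)$ and $p^o(\Lambda)$ are then at most
$$
C_F(1+\|\hat\epsilon\|_r^4)\,\frac{v_n^2+\Lambda-\lambda}{(\Lambda-\lambda)^2}\le\frac{2C_F(1+\|\hat\epsilon\|_r^4)}{t}.
$$
Letting $t\to\infty$ finishes the proof. □

**Proof of Theorem 1.** Given the order statistics of $\epsilon$, the right-hand side of (3) has mean zero by Lemma 1 and $\operatorname{tr}A=0$. This proves (i).

For i.i.d. errors, $W_r(F_e,F)\to0$ in probability. Conditioning on the order statistics therefore transfers Lemma 4 to model (1). Since $T-\lambda$ has distribution function $G_{\mu,F}$, part (ii) follows. Part (iii) is Lemma 3(a). □

**Proof of Theorem 2.** (i) We may assume $\delta<1$. By (4), (A.2) and Markov's inequality, the event
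$$
\mathcal E=\Big\{\|e-\hat\epsilon\|_r\le\delta\|e\|_r,\quad|\hat\mu-\mu|^2\le\frac{10q}{9\gamma}\|e\|_2^2\Big\}
$$
has probability at least $1-2\gamma$. On $\mathcal E$ we have $\|e\|_r\le\hat\tau$. For fixed data,
$$
N(\mu,\Pi e)-2\hat\mu'\Pi\hat\epsilon=2\mu'\Pi(e-\hat\epsilon)+2(\mu-\hat\mu)'\Pi\hat\epsilon+(\Pi e)'A\,\Pi e. \tag{A.9}
$$
On $\mathcal E$, Lemma 1 bounds the $L^2(P_\Pi)$ norms of the three terms by $3\delta\hat\tau\sqrt\lambda$, $3\hat\tau^2\sqrt{q/\gamma}$ and $3\hat\tau^2\|A\|_F$. Their sum is $\rho(\lambda)$. Chebyshev's inequality yields
$$
G_{\mu,e}(x)\le\hat K\big(x+\rho(\lambda)/\sqrt\gamma\big)+\gamma\qquad\text{for all }x .
$$

If $\bar\lambda<\lambda$, then $T-\lambda+\rho(\lambda)/\sqrt\gamma<\hat z$. On $\mathcal E$ this implies $G_{\mu,e}(T-\lambda)\le\alpha-2\gamma$. By (3), $G_{\mu,e}(T-\lambda)$ is a permutation $p$-value, so the last event has probability at most $\alpha-2\gamma$. Adding $P(\mathcal E^c)\le2\gamma$ proves (i).

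(ii) Put $b_1=3\delta\hat\tau/\sqrt\gamma$. If $y=\bar\lambda-\lambda>0$, then (5) gives
$$
y\le|T-\lambda|+|\hat z|+\rho(\lambda)/\sqrt\gamma+b_1\sqrt y .
$$
Hence $y\le2\{|T-\lambda|+|\hat z|+\rho(\lambda)/\sqrt\gamma\}+b_1^2$. By Chebyshev's inequality, $|\hat z|\le C_{\alpha,\gamma}|\hat\mu|\hat\tau$. Lemma 1 and (A.4) give
$$
E\hat\tau^2\le C\tau^2,\qquad E|\hat\mu|^2\le\lambda+Cq\tau^2,\qquad E|T-\lambda|\le C(\tau\sqrt\lambda+\tau^2\sqrt q).
$$
The claim follows from the Cauchy–Schwarz inequality.

(iii) The rate conditions imply $v_n^2/\lambda\to1$, $P(\mathcal E)\to1$, $b_1=o_P(1)$ and $\rho(\lambda)/\sqrt\gamma=o_P(\sqrt\lambda)$. By (A.9) and Lemma 3, $\sup_x|\hat K(x)-G_{\mu,F}(x)|\to0$ in probability.

With probability tending to one, $x-\rho(x)/\sqrt\gamma$ is increasing on $[\lambda,\infty)$. In that case $\bar\lambda<\lambda$ holds exactly when
$$
\hat K\big(T-\lambda+\rho(\lambda)/\sqrt\gamma\big)\le\alpha-3\gamma .
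$$
The left-hand side equals $G_{\mu,F}(T-\lambda)+o_P(1)$, which is asymptotically uniform. So $P(\bar\lambda<\lambda)\to\alpha$.

Under Assumption 3(a), Lemma 3(a) and $q/\lambda\to0$ show that $N(\mu,\xi)/\sqrt\lambda$ tends in law to $N(0,4\sigma^2)$. Thus $\hat z/\sqrt\lambda\to2\sigma u_\alpha$ in probability. Solving (5) gives $\bar\lambda=T-\hat z+o_P(\sqrt\lambda)$, as claimed. □

**Proof of Theorem 3.** (i) The statistic $S_\Lambda$ is unchanged when a constant is added to all responses. Hence $p_\beta$ is a permutation $p$-value, and $P(p_\beta\le t)\le t$. By (4), $P(\beta\notin\mathcal B)\le\gamma$. If $\lambda\ge\Lambda$ and $\beta\in\mathcal B$, then $p^*(\Lambda)\ge\gamma+p_\beta$. The rejection probability is therefore zero if $\alpha<\gamma$, and at most $\gamma+(\alpha-\gamma)$ otherwise.

(ii) Here $\delta\to0$, and every $b\in\mathcal B$ satisfies $\|e_b-\hat\epsilon\|_r\le\delta\|\hat\epsilon\|_r/(1-\delta)$. Consequently $\sup_{b\in\mathcal B}W_r(F_{e_b},F)\to0$ in probability.

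Any sequence $b$ with $\lambda_b\ge\lambda$ satisfies Assumption 3 in place of $\beta$. Lemma 4 thus shows that, for every $\eta_n\to0$,
$$
P_\Pi\{S_{\lambda_b}(Xb+\Pi a)\le t\}-t\to0
$$
uniformly over $t\in[0,1]$, over such $b$, and over centered $a$ with $W_r(F_a,F)\le\eta_n$. Taking $a=e_b$ and $t=S_{\lambda_b}(Y)$ gives
$$
p_b=S_{\lambda_b}(Y)+o_P(1)=p^o(\lambda_b)+o_P(1),
$$
uniformly over $b\in\mathcal B$ with $\lambda_b\ge\lambda$. The second equality is Lemma 4, applied to the data conditionally on the order statistics of $\epsilon$.

Since $p^o$ is non-increasing and $\gamma\to0$, the first claim follows. As $p^o(\lambda)$ is asymptotically uniform, $\liminf P(p^*(\lambda)\le\alpha)\ge\alpha$. Part (i) gives the reverse inequality.

(iv) Restrict the model to $X\beta\in\mathcal R$. Put uniform priors on the spheres $|\mu|^2=\Lambda$ and $|\mu|^2=\lambda_1$. The likelihood ratio of the two mixtures depends only on $|QY|^2$. It is monotone in this statistic, because the non-central $\chi^2$ family has monotone likelihood ratio. By the Neyman–Pearson lemma, the average power is at most $\mathcal P_\alpha(\Lambda,\lambda_1)$, and hence so is the minimum power.

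(iii) By (ii) and Theorem 1(iii), the rejection probability is at least $\mathcal P_{\alpha-\eta}(\Lambda,\lambda)-o(1)$ for every $\eta\in(0,\alpha)$. The proof of (iv) identifies $\mathcal P_\alpha$ as a Neyman–Pearson power, which is concave in $\alpha$. Therefore $\mathcal P_{\alpha-\eta}\ge(1-\eta/\alpha)\mathcal P_\alpha$. Letting $\eta\to0$ completes the proof. □
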